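\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dx}{\mathrm{x}}
\newcommand{\dy}{\mathrm{y}}
\newcommand{\sd}[1]{\mathbf{SD}\left(#1\right)}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}
\title{On the Exact Bayesian Semantics of $(\eps,\delta)$-Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm is semantically private if, with high probability, a Bayesian adversary's posterior would have been nearly the same had any one record been withheld. Kasiviswanathan and Smith related this notion to $(\eps,\delta)$-differential privacy, with a loss in the parameters in each direction. We find the optimal parameters. For every database size $n\ge3$ and every $\alpha>\tanh(\eps/2)$, the worst-case probability that some record moves the posterior by more than $\alpha$ is exactly $\min\{1,C(\eps,\alpha)\,n\delta\}$, for an explicit constant $C$. Below this threshold no guarantee is possible. More generally, we characterize, up to closure, all possible distributions of the largest posterior shift. We also find the optimal threshold and constant in the converse implication, and in doing so correct its published statement.
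\end{abstract}

\section{Introduction}

A person who contributes to a statistical database wants to know what others can conclude as a result. The answer depends on what they already know, which the curator cannot control. Differential privacy \cite{DMNS06} constrains only the output distributions of an algorithm, so a theorem is needed to turn it into a statement about an observer's conclusions. The parameters of that theorem decide what a given choice of $\eps$ and $\delta$ can be said to promise.

Kasiviswanathan and Smith \cite{KS14} gave such a theorem, building on an interpretation of Dwork and McSherry \cite{Dwork06}. They compare the adversary's posterior with the $n$ posteriors that would arise if one of the $n$ records were withheld. They show that under $(\eps,\delta)$-differential privacy with $\delta<(1-e^{-\eps})^2/n$, all $n$ comparisons give statistical difference at most $\alpha$, except with probability $\beta$, where
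\begin{equation}\label{eq:KS}
\alpha=e^{3\eps}-1+2\sqrt{n\delta},\qquad \beta=4\sqrt{n\delta}.
\end{equation}
They also give a converse. The guarantee \eqref{eq:KS} is vacuous once $\eps\ge(\ln2)/3\approx0.23$.

We replace \eqref{eq:KS} by the exact trade-off between $\alpha$ and $\beta$, for all $\eps>0$, all $\delta\ge0$ and all $n\ge3$. For instance, when $2\eps\le\alpha<1$ the best possible failure probability is
\[
\beta=\min\Big\{1,\ \frac{1+e^{\eps}(1-\alpha)}{\alpha}\,n\delta\Big\}.
\]
So to guarantee a shift of at most $2\eps$ with probability $1-\beta$, it is sufficient that $\delta\le\beta\eps/n$ and necessary that $\delta\le2\beta\eps/n$. The full formula reaches down to $\alpha=\tanh(\eps/2)$ and is informative for every $\eps$. In the converse direction, we determine the best additive parameter as a multiple of $\beta$. The factor $2$ of \cite{KS14} is replaced by an explicit factor that tends to $1$ as $\alpha\to0$.

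\paragraph{Organization.} Section~\ref{sec:semantics} states the results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in Section~\ref{sec:proofs}, with one calculation deferred to Appendix~\ref{app:cost}. Section~\ref{sec:discussion} treats independent records and a multiplicative comparison of posteriors.

\subsection{Differential Privacy}

A database is a vector $\dx\in\D^n$, and two databases are \emph{neighbors} if they differ in exactly one entry. All distributions are discrete. We write $\sd{P,Q}=\max_S|P(S)-Q(S)|$ and $z_+=\max\{z,0\}$. Throughout, $\eps>0$ and
\[
K=e^\eps,\qquad \tau=\tanh(\eps/2)=\frac{K-1}{K+1}.
\]

\begin{definition}[\cite{DMNS06,DKMMN06}]
Distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if every event $S$ satisfies $P(S)\le KQ(S)+\delta$ and $Q(S)\le KP(S)+\delta$. An algorithm $\A$ is \emph{$(\eps,\delta)$-differentially private} if $\A(\dx)$ and $\A(\dy)$ are $(\eps,\delta)$-indistinguishable whenever $\dx,\dy$ are neighbors.
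\end{definition}

\section{Exact Semantics of Differential Privacy}\label{sec:semantics}

We use the framework of \cite{KS14}. Fix a default value $\perp\in\D$, and obtain $\dx_{-i}$ from $\dx$ by overwriting entry $i$ with $\perp$. The adversary has a prior $b$ on $\D^n$. The algorithm runs on $\dx$ in Game $0$ and on $\dx_{-i}$ in Game $i$. A transcript $t$ leads to the posteriors
\[
\bar b_0[\dx|t]\ \propto\ b[\dx]\Pr[\A(\dx)=t],\qquad
\bar b_i[\dx|t]\ \propto\ b[\dx]\Pr[\A(\dx_{-i})=t].
\]
Define the \emph{posterior shift}
\[
\Delta(t)=\max_{1\le i\le n}\sd{\bar b_0[\cdot|t],\ \bar b_i[\cdot|t]}.
\]
We view $\Delta$ as a random variable by drawing $\dx\sim b$ and $t\sim\A(\dx)$. If $t$ is impossible in Game $i$, we take the $i$th statistical difference to be $1$. This case never arises in our extremal examples.

\begin{definition}[{\cite[Definition 2.3]{KS14}}]
$\A$ is \emph{$(\alpha,\beta)$-semantically private} if $\Pr[\Delta>\alpha]\le\beta$ for every prior $b$.
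\end{definition}

Indistinguishability consists of two inequalities, each with its own allowance $\delta$. A shift of size $a>\tau$ must be paid for out of these allowances, and the prices turn out to be different. For $\tau<a<1$, put $\rho=\sqrt{a(K^2-1)}$ and define the \emph{cost functions}
\[
u(a)=\begin{cases}1-(K-\rho)^2&\text{if }\frac{a}{1-a}<K^2-1,\\[4pt] a&\text{otherwise,}\end{cases}
\qquad
v(a)=\begin{cases}\dfrac{(1+\rho)^2-K^2}{K}&\text{if }\frac{a}{(1-a)^2}<K^2-1,\\[8pt] \dfrac{a}{K(1-a)}&\text{otherwise.}\end{cases}
\]
Set $u=v=0$ on $[0,\tau]$, $u(1)=1$ and $v(1)=\infty$. For $\tau<\alpha<1$ let
\[
C(\eps,\alpha)=\frac1{u(\alpha)}+\frac1{v(\alpha)}.
\]
For $0<\alpha\le\tanh(\eps/4)$, let $w$ be the larger root of $w(1-\alpha-w)=\alpha/(K-1)$, and let
\[
c(\eps,\alpha)=(K-1)\left[\Big(\frac{w}{1-\alpha}\Big)^{1-\alpha}\Big(\frac{1-w}{\alpha}\Big)^{1+\alpha}-1\right].
\]

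\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps>0$, $0<\alpha<1$ and $\delta,\beta\ge0$.
\begin{enumerate}
\item If $\alpha>\tanh(\eps/2)$, then every $(\eps,\delta)$-differentially private algorithm on $\D^n$ is $(\alpha,\,C(\eps,\alpha)n\delta)$-semantically private. For every $n\ge3$,
\[
\sup\Pr[\Delta>\alpha]=\min\{1,\ C(\eps,\alpha)\,n\delta\},
\]
where the supremum is over finite domains, $(\eps,\delta)$-differentially private algorithms and priors. The supremum is $1$ if $\alpha<\tanh(\eps/2)$, and also if $\alpha=\tanh(\eps/2)$ and $\delta>0$.

\item If $\alpha\le\tanh(\eps/4)$, then every $(\alpha,\beta)$-semantically private algorithm is $(\eps,\,c(\eps,\alpha)\beta)$-differentially private. For every $n\ge1$ and every $\beta\le2\alpha(1-\alpha)/(1+\alpha)^2$, no smaller number can replace $c(\eps,\alpha)\beta$. If $\alpha>\tanh(\eps/4)$, then some $(\alpha,0)$-semantically private algorithm fails to be $(\eps,\delta)$-differentially private for all sufficiently small $\delta$.
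\end{enumerate}
\end{theorem}

Lemma~\ref{lem:cost} gives the simple estimate $C(\eps,\alpha)\le2/(\alpha-\tau)$. If $\alpha\ge1-e^{-2\eps}$, and in particular if $\alpha\ge2\eps$, both cost functions are in their second case, so
\[
\frac1\alpha\le C(\eps,\alpha)=\frac{1+e^\eps(1-\alpha)}{\alpha}\le\frac2\alpha .
\]
Thus part (1) implies \eqref{eq:KS}, with no restriction on $\delta$.

\begin{example}
Let $\eps=0.1$, $n=10^6$ and $\delta=10^{-10}$. Then \eqref{eq:KS} gives $(0.37,\,0.04)$-semantic privacy. Theorem~\ref{thm:main} gives both $(0.37,\,0.00046)$ and $(0.06,\,0.01)$. It also shows that nothing can be guaranteed at $\alpha=0.049$.
\end{example}

Part (1) concerns one threshold at a time. We derive it from a description of the entire distribution of $\Delta$.

\begin{definition}
A probability measure $\pi$ on $[0,1]$ is \emph{$B$-feasible} if it is a sum $\pi_1+\pi_2$ of nonnegative measures with $\int u\,d\pi_1\le B$ and $\int v\,d\pi_2\le B$.
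\end{definition}

\begin{theorem}\label{thm:law}
Let $\eps>0$ and $\delta\ge0$.
\begin{enumerate}
\item For every $(\eps,\delta)$-differentially private algorithm on $\D^n$ and every prior, the distribution of $\Delta$ is $n\delta$-feasible.
\item For each fixed $n\ge3$, every $n\delta$-feasible measure is a weak limit of such distributions, arising from finite domains.
\end{enumerate}
\end{theorem}

For example, since $u(a),v(a)\ge(a-\tau)_+$, every prior satisfies $\E[\Delta]\le\tanh(\eps/2)+2n\delta$.

\begin{remark}\label{rem:converse}
Theorem 2.4(2) of \cite{KS14} asserts that $(\alpha,\beta)$-semantic privacy with $\alpha\le0.45$ gives $(3\alpha,2\beta)$-differential privacy. Since $\alpha>\tanh(3\alpha/4)$, Theorem~\ref{thm:main}(2) shows that this is false for small $\beta$. The slip is numerical: the argument in \cite{KS14} does prove $(\ln\frac{1+2\alpha}{1-2\alpha},\,2\beta)$-differential privacy.

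Our result strictly improves this corrected statement. We show below that $1/(1-\alpha)<c<1/w$, and the corrected value of $\eps$ corresponds to $w=1/2$. Moreover, $\eps$ can be lowered to $2\ln\frac{1+\alpha}{1-\alpha}$, where
\[
c=\frac{(1+\alpha)^{1+\alpha}\alpha^{-\alpha}-4\alpha}{(1-\alpha)^2}.
\]
This is about $1.23$ at $\alpha=0.1$ and tends to $1$ as $\alpha\to0$.
\end{remark}

\subsection{Related Approaches}\label{sec:related}

\paragraph{Posterior-to-Posterior Comparisons.}
The closest work is \cite{KS14}, whose results were announced in \cite{GKS08}. We know of no later improvement of its main theorem for $\delta>0$. We borrow two ideas from it: conditioning the joint distribution of database and transcript in the forward direction, and using a prior on two neighbors in the converse.

Linear dependence on $n\delta$ is already within reach of its Conditioning Lemma. For $\eps\le1$, another choice of the free parameter there gives $\beta=O(n\delta/\eps)$ at $\alpha=e^{3\eps}-1+\eps$, although no choice gives $\alpha\le e^{3\eps}-1$. It is also well known that $\delta$ must be small compared with $1/n$, since an algorithm may publish each record with probability $\delta$ (see \cite{DR14}). What is new here is the exact answer over the whole range, the characterization in Theorem~\ref{thm:law}, and the optimal converse.

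Kifer et al.\ \cite{Kifer22} develop posterior-to-posterior guarantees about a single target under R\'enyi and zero-concentrated differential privacy. Neither hypothesis follows from $(\eps,\delta)$-differential privacy with $\delta>0$.

\paragraph{Pure Differential Privacy.}
For $\delta=\beta=0$, Zhao \cite{Zhao19} showed that $\alpha\le\frac12\tanh(\eps/2)$ suffices for $\eps$-differential privacy. The sharp thresholds $\tanh(\eps/2)$ and $\tanh(\eps/4)$ of the pure case come from the known comparison between total variation and Hilbert's projective metric; see Cohen and Fausti \cite{CF23}. We do not claim that comparison as new. Our results describe what happens on either side of these thresholds when $\delta$ and $\beta$ are positive.

\paragraph{Prior-to-Posterior Comparisons.}
Kazan et al.\ \cite{Kazan25} characterize pure differential privacy by a bound on the difference between posterior and prior. They and S{\o}rensen et al.\ \cite{Sor26} also bound changes in belief about one person's membership under approximate differential privacy, by passing through probabilistic differential privacy. Semantic privacy instead concerns all events, all priors and all $n$ people at once.

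\section{Proofs of Main Results}\label{sec:proofs}

After some preliminaries, Section~\ref{sec:cond} proves the inequality behind our upper bounds and Section~\ref{sec:construct} builds algorithms that match it. Section~\ref{sec:forward} combines the two. The converse, in Section~\ref{sec:converse}, can be read independently of these.

\subsection{The Cost Functions and their Basic Properties}

Maximizing over events gives the standard fact (see, e.g., \cite{BO13}) that $P,Q$ are $(\eps,\delta)$-indistinguishable if and only if
\begin{equation}\label{eq:hockey}
\sum_\omega\big(P(\omega)-KQ(\omega)\big)_+\le\delta
\quad\text{and}\quad
\sum_\omega\big(Q(\omega)-KP(\omega)\big)_+\le\delta .
\end{equation}
The cost functions arise from the polynomial
\[
W(p,q)=p(1-q)-K^2q(1-p).
\]

\begin{lemma}\label{lem:cost}
The functions $u$ and $v$ have the following properties.
\begin{enumerate}
\item Let $\tau<a<1$. Over pairs $0<q<p<1$ with $p-q=a$,
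\[
u(a)=\inf\frac{W(p,q)}{1-q},\qquad v(a)=\inf\frac{W(p,q)}{Kq}.
\]
Neither infimum changes if $p$ is required to be rational and larger than $1-1/K$.
\item Both are nondecreasing on $[0,1]$ and continuous on $[0,1)$. Also $u\le1$ and $u(a),v(a)\ge(a-\tau)_+$.
\end{enumerate}
\end{lemma}

The proof is a one-variable minimization, given in Appendix~\ref{app:cost}.

\subsection{The Main Tool: A Sharp Conditioning Lemma}\label{sec:cond}

For a distribution $P$ on pairs $(x,t)$, write $P(t)$ for the marginal and $P_t$ for the conditional distribution of $x$. The argument of \cite{KS14} first discards transcripts on which the marginals are far apart. We avoid that loss by eliminating the ratio of the marginals algebraically.

\begin{lemma}[Sharp Conditioning Lemma]\label{lem:cond}
Let $P,Q$ be $(\eps,\delta)$-indistinguishable distributions on pairs $(x,t)$. There are functions $f,g\ge0$ with $\E_{t\sim P}f(t)\le\delta$ and $\E_{t\sim P}g(t)\le\delta$ such that the following hold whenever $P(t)>0$.
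\begin{enumerate}
\item If $Q(t)>0$, then for every event $S$, with $p=P_t(S)$ and $q=Q_t(S)$,
\begin{equation}\label{eq:key}
(1-q)f(t)+Kq\,g(t)\ge W(p,q).
\end{equation}
\item Let $d=\sd{P_t,Q_t}$, with $d=1$ if $Q(t)=0$. If $d=1$ then $f(t)=1$. If $\tau<d<1$ then
\[
\frac{f(t)}{u(d)}+\frac{g(t)}{v(d)}\ge1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
f(t)=\frac1{P(t)}\sum_x\big(P(x,t)-KQ(x,t)\big)_+,\qquad
g(t)=\frac1{P(t)}\sum_x\big(Q(x,t)-KP(x,t)\big)_+ .
\]
The bounds on the expectations follow from \eqref{eq:hockey}. Let $r=Q(t)/P(t)$. Restricting the first sum to $S$ and the second to its complement gives
\[
f(t)\ge p-Krq,\qquad g(t)\ge r(1-q)-K(1-p).
\]
Multiply these by $1-q$ and $Kq$ respectively, and add. The terms containing $r$ cancel, leaving \eqref{eq:key}.

If $d=1$, then $Q(x,t)=0$ wherever $P(x,t)>0$, so $f(t)=1$. If $\tau<d<1$, choose $S$ with $p-q=d$. By Lemma~\ref{lem:cost}(1), extended to $q=0$ and $p=1$ by continuity,
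\[
W(p,q)\ge(1-q)u(d)>0\quad\text{and}\quad W(p,q)\ge Kq\,v(d).
\]
Dividing \eqref{eq:key} by $W(p,q)$ completes the proof.
\end{proof}

\subsection{A Matching Construction}\label{sec:construct}

To match Lemma~\ref{lem:cond}, an algorithm must spend both allowances of every person on disjoint sets of transcripts, while remaining private on all of $\D^n$. We first describe what happens at one transcript. The numbers $p,q,r$ play the same roles as in the proof above.

\begin{definition}
A \emph{gadget} is a triple $(p,q,r)$, with $p$ rational, $0<q\le p<1$ and $r>0$, such that
\[
rq\le p,\qquad r(1-q)\ge1-p,\qquad |r-1-(G-F)|\le1-1/K ,
\]
where $F=(p-Krq)_+$ and $G=(r(1-q)-K(1-p))_+$. Its \emph{gap} is $p-q$ and its \emph{cost} is $(F,G)$.
\end{definition}

\begin{lemma}\label{lem:gadget}
Every rational $a\in[0,\tau]$ is the gap of a gadget of cost $(0,0)$. For $\tau<a<1$, there are gadgets of gap $a$ and cost $(F,0)$ with $F$ arbitrarily close to $u(a)$, and gadgets of gap $a$ and cost $(0,G)$ with $G$ arbitrarily close to $v(a)$.
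\end{lemma}

\begin{proof}
For $a\le\tau$ take $(\frac{1+a}2,\frac{1-a}2,1)$, and note that $\frac{1+a}{1-a}\le K$.

For $a>\tau$, take any pair as in Lemma~\ref{lem:cost}(1) with $p>1-1/K$ rational. Then $W=W(p,q)>0$. The choice $r=K(1-p)/(1-q)$ has cost $(W/(1-q),0)$, and the choice $r=p/(Kq)$ has cost $(0,W/(Kq))$. In both cases $rq\le p/K$ and $r(1-q)\ge K(1-p)$. We may therefore drop the positive parts in $F$ and $G$, which gives
\[
r-1-(G-F)=(K-1)\big((1-p)-rq\big).
\]
Both $1-p$ and $rq$ lie in $[0,1/K]$, so the triple is a gadget. Now apply Lemma~\ref{lem:cost}(1).
\end{proof}

\begin{lemma}\label{lem:construct}
Let $n\ge3$ and $0\le\delta\le1/n$. Let finitely many gadgets $(p_k,q_k,r_k)$ have costs $(F_k,G_k)$, and let $m_k>0$ be weights with
\[
\sum_km_k=1,\qquad\sum_km_kF_k\le n\delta,\qquad\sum_km_kG_k\le n\delta .
\]
Then there are a finite domain, an $(\eps,\delta)$-differentially private algorithm and a prior for which $\Delta$ is distributed as $p_k-q_k$, with $k$ drawn according to the weights $m_k$.
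\end{lemma}

\begin{proof}
\emph{The output distributions.} Let $M$ be a common denominator of the $p_k$. Transcripts are triples $(i,k,\sigma)$ with $1\le i\le n$ and $\sigma\in\Z_M$. Call those with first coordinate $i$ \emph{block $i$}. Let $I_{k,\sigma}=\{\sigma+1,\dots,\sigma+p_kM\}\subset\Z_M$ and $\mu(i,k,\sigma)=m_k/(nM)$. For $1\le i\le n$ and $z\in\Z_M$, define
\[
\mu_{i,z}(j,k,\sigma)=\mu(j,k,\sigma)\cdot
\begin{cases}
r_kq_k/p_k& \text{if } j=i,\ z\in I_{k,\sigma},\\
r_k(1-q_k)/(1-p_k)& \text{if } j=i,\ z\notin I_{k,\sigma},\\
\lambda& \text{if } j\ne i,
\end{cases}
\]
where $\lambda$ makes the total mass $1$.

For fixed $z$ and $k$, exactly a $p_k$ fraction of the $\sigma$ satisfy $z\in I_{k,\sigma}$. Hence $\mu_{i,z}$ gives block $i$ mass $\frac1n\sum_km_kr_k$, and $\lambda$ does not depend on $i$ or $z$. Put $\bar F=\frac1n\sum_km_kF_k$ and $\bar G=\frac1n\sum_km_kG_k$; both lie in $[0,\delta]$. Outside block $i$, the masses of $\mu$ and $\mu_{i,z}$ are $R=1-1/n$ and $R'=\lambda R$. The last condition in the definition of a gadget gives
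\[
R-R'=\bar G-\bar F+\xi,\qquad|\xi|\le\frac{1-1/K}{n}.
\]
In particular $R'>1-3/n\ge0$. So $\lambda>0$, and $\mu_{i,z}$ is a distribution with full support.

\emph{Each $\mu_{i,z}$ is $(\eps,\delta)$-indistinguishable from $\mu$.} Since $r_kq_k\le p_k$ and $r_k(1-q_k)\ge1-p_k$, block $i$ contributes exactly $\bar F$ to $\sum(\mu-K\mu_{i,z})_+$ and exactly $\bar G$ to $\sum(\mu_{i,z}-K\mu)_+$. The other blocks contribute $(R-KR')_+$ and $(R'-KR)_+$ respectively. Using $\delta+1/n\le R$, we have
\begin{align*}
R-KR'&=K(\bar G-\bar F+\xi)-(K-1)R\\
&\le(\delta-\bar F)+(K-1)\big(\delta-\bar F+\tfrac1n-R\big)\le\delta-\bar F,\\
R'-KR&=\bar F-\bar G-\xi-(K-1)R\le\delta-\bar G .
\end{align*}
So both inequalities in \eqref{eq:hockey} hold.

\emph{The algorithm.} Let $\D=\Z_M\cup\{\perp\}$. On the \emph{special} input $(z,\dots,z)_{-i}$, where $z\in\Z_M$, the algorithm samples from $\mu_{i,z}$. On every other input it samples from $\mu$. Special inputs with different $i$ differ in both positions holding $\perp$. Distinct special inputs with the same $i$ differ in $n-1\ge2$ positions. So no two special inputs are neighbors, and the algorithm is $(\eps,\delta)$-differentially private.

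\emph{The posteriors.} Let $b$ be uniform on the databases $(z,\dots,z)$, $z\in\Z_M$, and fix $t=(i,k,\sigma)$. In Game $0$, and in Game $j$ for $j\ne i$, the likelihood of $t$ is positive and independent of $z$, so the posterior is $b$. In Game $i$ the posterior is uniform within $I_{k,\sigma}$ and within its complement, and it gives $I_{k,\sigma}$ mass $q_k$ instead of $p_k$. Thus $\Delta(t)=p_k-q_k$. In Game $0$ the transcript has distribution $\mu$, under which $k$ has probability $m_k$.
\end{proof}

Note that in this example the real posterior equals the prior, and it is the counterfactual posterior that moves.

\subsection{The Forward Direction: Proof of Theorems \ref{thm:law} and \ref{thm:main}(1)}\label{sec:forward}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(1) Let $\dx\sim b$. Averaging \eqref{eq:hockey} over $\dx$ shows that $(\dx,\A(\dx))$ and $(\dx,\A(\dx_{-i}))$ are $(\eps,\delta)$-indistinguishable, as in \cite[Lemma 3.3]{KS14}. Their conditional distributions given $t$ are $\bar b_0[\cdot|t]$ and $\bar b_i[\cdot|t]$. Let $f_i,g_i$ be the functions from Lemma~\ref{lem:cond}.

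If $\Delta(t)\le\tau$, set $\theta(t)=1$. Otherwise choose an index $i$ attaining $\Delta(t)$ and set $\theta(t)=\min\{1,f_i(t)/u(\Delta(t))\}$. By Lemma~\ref{lem:cond}(2), with $0\cdot\infty=0$,
\[
\theta(t)\,u(\Delta(t))\le\sum_{j=1}^nf_j(t),\qquad(1-\theta(t))\,v(\Delta(t))\le\sum_{j=1}^ng_j(t).
\]
Each right-hand side has expectation at most $n\delta$. So $\pi_1(S)=\E[\theta\,\mathbf 1_{\Delta\in S}]$ and $\pi_2(S)=\E[(1-\theta)\mathbf 1_{\Delta\in S}]$ form the required decomposition.

(2) Every probability measure on $[0,1]$ is $1$-feasible because $u\le1$, so we may assume $\delta\le1/n$. Let $\pi=\pi_1+\pi_2$ be $n\delta$-feasible and let $0<\eta<1$. Round each point of $[0,1]$ down, by at most $\eta$, to a finite grid of rationals in $[0,1)$. This increases neither integral. Then multiply both measures by $1-\eta$ and add mass $\eta$ at $0$.

Use Lemma~\ref{lem:gadget} to represent each resulting atom $a$ by a gadget of gap $a$, with the atom's mass as its weight. If $a\le\tau$, take cost $(0,0)$. Otherwise take cost at most $(u(a)/(1-\eta),0)$ for an atom of the first measure, and at most $(0,v(a)/(1-\eta))$ for an atom of the second. Lemma~\ref{lem:construct} realizes the modified measure as the distribution of $\Delta$. It converges weakly to $\pi$ as $\eta\to0$.
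\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\alpha>\tau$. By Theorem~\ref{thm:law}(1) and the monotonicity of $u$ and $v$,
\[
\Pr[\Delta>\alpha]=\pi_1((\alpha,1])+\pi_2((\alpha,1])\le\frac{n\delta}{u(\alpha)}+\frac{n\delta}{v(\alpha)}=C(\eps,\alpha)\,n\delta .
\]
For the lower bound, let $\tau\le\alpha<a<1$. The measure with mass $\min\{1,C(\eps,a)n\delta\}$ at $a$ and the rest at $0$ is $n\delta$-feasible. Since $(\alpha,1]$ is open in $[0,1]$, Theorem~\ref{thm:law}(2) shows that the supremum is at least this mass. Now let $a\downarrow\alpha$. Then $C(\eps,a)$ tends to $C(\eps,\alpha)$ if $\alpha>\tau$, and to infinity if $\alpha=\tau$. Finally, if $\alpha<\tau$, use the point mass at $\tau$, which is $0$-feasible.
\end{proof}

\subsection{The Converse: Proof of Theorem \ref{thm:main}(2)}\label{sec:converse}

The proof in \cite{KS14} uses the uniform prior on two neighbors. We use a continuum of priors on those neighbors and integrate the resulting constraints.

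Suppose two hypotheses have prior probabilities $s$ and $1-s$ and produce transcripts according to $P$ and $Q$. By Bayes' rule, the posterior of the first exceeds $s+\alpha$ if and only if
\begin{equation}\label{eq:ell}
0<s<1-\alpha\quad\text{and}\quad P(t)>\ell(s)Q(t),
\end{equation}
where
\[
\ell(s)=\frac{(s+\alpha)(1-s)}{s(1-\alpha-s)}=1+\frac{\alpha}{s(1-\alpha-s)} .
\]
The function $\ell$ attains its minimum $K_0=\big(\frac{1+\alpha}{1-\alpha}\big)^2$ at $w_0=\frac{1-\alpha}2$, and increases strictly to infinity on $[w_0,1-\alpha)$. The condition $\alpha\le\tanh(\eps/4)$ says that $K\ge K_0$. In that case $w$ is the point of $[w_0,1-\alpha)$ with $\ell(w)=K$.

\begin{proof}[Proof of the implication]
Let $\A$ be $(\alpha,\beta)$-semantically private. Let $\dx,\dy$ be neighbors that differ in entry $i$, and let $P,Q$ be the distributions of $\A(\dx),\A(\dy)$. Define
\[
h(L)=\sum_t\big(P(t)-LQ(t)\big)_+,\qquad E_L=\{t:P(t)>LQ(t)\}.
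\]
Since the ordered pair $(\dx,\dy)$ is arbitrary, by \eqref{eq:hockey} it suffices to prove $h(K)\le c\beta$. The function $h$ is convex and $1$-Lipschitz. Its right derivative is $h'(L)=-Q(E_L)$, and hence $P(E_L)=h(L)-Lh'(L)$.

For $w\le s<1-\alpha$, give $\dx$ and $\dy$ prior probabilities $s$ and $1-s$. Because $\dx_{-i}=\dy_{-i}$, the posterior in Game $i$ equals the prior whenever it is defined. By \eqref{eq:ell}, $\Delta>\alpha$ on $E_{\ell(s)}$. So $sP(E_{\ell(s)})+(1-s)Q(E_{\ell(s)})\le\beta$, that is,
\begin{equation}\label{eq:ode}
s\,h(\ell(s))-\big(s\ell(s)+1-s\big)\,h'(\ell(s))\le\beta .
\end{equation}
Define
\[
\phi(s)=(1-\alpha-s)\,s^{\alpha}(1-s)^{-1-\alpha},\qquad\psi(s)=\alpha\,s^{\alpha-1}(1-s)^{-1-\alpha}.
\]
Differentiation gives, on $[w_0,1-\alpha]$,
\[
\psi'(s)=\alpha(2s+\alpha-1)\,s^{\alpha-2}(1-s)^{-2-\alpha}\ge0,\qquad\phi'(s)=-s\,\psi'(s).
\]
Also $\psi=(\ell-1)\phi$, and differentiating this identity yields $\phi\,\ell'=(s\ell+1-s)\psi'$. Multiplying \eqref{eq:ode} by $\psi'(s)$ therefore shows that
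\[
-\frac{d}{ds}\big[\phi(s)\,h(\ell(s))\big]\le\beta\,\psi'(s)
\]
for all but countably many $s\in[w,1-\alpha)$. The function in brackets is locally Lipschitz there. It tends to $0$ as $s\to1-\alpha$, because $0\le h\le1$. Integrating, we obtain
\begin{equation}\label{eq:c}
h(K)\le\beta\,\frac{\psi(1-\alpha)-\psi(w)}{\phi(w)}
=\beta\,(K-1)\Big[\frac{\psi(1-\alpha)}{\psi(w)}-1\Big]=c(\eps,\alpha)\,\beta .
\end{equation}
This also shows that $c=\int_w^{1-\alpha}\psi'(s)\,ds\big/\int_w^{1-\alpha}s\,\psi'(s)\,ds$, which gives the bounds $1/(1-\alpha)<c<1/w$ used in Remark~\ref{rem:converse}.
\end{proof}

\begin{proof}[Proof of optimality]
Let $|\D|\ge2$. Given $P,Q$ with full support, consider the algorithm that samples from $P$ if $x_1\ne\perp$ and from $Q$ if $x_1=\perp$. For any prior $b$ we have $\bar b_1=b$, and $\bar b_i=\bar b_0$ for $i>1$. Writing $s=b[x_1\ne\perp]$, it follows that
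\[
\Delta(t)=\left|\frac{sP(t)}{sP(t)+(1-s)Q(t)}-s\right| .
\]
If $Q(t)\le K_0P(t)$, then \eqref{eq:ell}, with the hypotheses exchanged, rules out a posterior below $s-\alpha$. For such $t$, we have $\Delta(t)>\alpha$ exactly when \eqref{eq:ell} holds.

First suppose $\alpha>\tanh(\eps/4)$, so that $K<K_0$. Take $P=(K_0,1)/(K_0+1)$ and $Q=(1,K_0)/(K_0+1)$. The algorithm is $(\alpha,0)$-semantically private, but it is not $(\eps,\delta)$-differentially private for any $\delta<(K_0-K)/(K_0+1)$.

Now suppose $K\ge K_0$ and $0<\beta\le2\alpha(1-\alpha)/(1+\alpha)^2$; the case $\beta=0$ is trivial. We make all the constraints \eqref{eq:ode} nearly tight. On $[w_0,1-\alpha]$, define
\[
\chi(s)=\psi(1-\alpha)\Big(\frac{1-s}{s}\Big)^{\alpha},\qquad X(s)=1+(1-s)\chi(s),\qquad Y(s)=1-s\chi(s),
\]
where $\psi(1-\alpha)=\alpha^{-\alpha}(1-\alpha)^{\alpha-1}$. Then $X>Y$ and $Y(1-\alpha)=0$. For $s<1-\alpha$,
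\begin{equation}\label{eq:XY}
sX+(1-s)Y=1,\qquad Y'=-\chi\,\frac{1-\alpha-s}{1-s}<0,\qquad X'=-\chi\,\frac{s+\alpha}{s}=\ell\,Y' .
\end{equation}
Since $s\ell(s)+1-s=(1-s)/(1-\alpha-s)$, comparison with \eqref{eq:c} gives
\begin{equation}\label{eq:value}
X(w)-KY(w)=1-K+\frac{\psi(1-\alpha)}{\phi(w)}=c(\eps,\alpha).
\end{equation}
By \eqref{eq:XY}, $K_0X-Y$ is decreasing. Also $\chi(w_0)=(1+1/\alpha)^\alpha/(1-\alpha)\le2/(1-\alpha)$ by Bernoulli's inequality. Hence
\begin{equation}\label{eq:rest}
\frac{K_0X(w)-Y(w)}{K_0-1}\le\frac{K_0X(w_0)-Y(w_0)}{K_0-1}
=1+\chi(w_0)\,\frac{1+3\alpha^2}{4\alpha}\le\frac{(1+\alpha)^2}{2\alpha(1-\alpha)}\le\frac1\beta .
\end{equation}

Choose a partition $w=s_0<\dots<s_J=1-\alpha$ and let $\theta=\min_js_{j-1}/s_j$. Define $P$ and $Q$ on $\{0,\dots,J\}$ by
\[
P(\{j,\dots,J\})=\theta\beta X(s_{j-1}),\qquad Q(\{j,\dots,J\})=\theta\beta Y(s_{j-1})\qquad(1\le j\le J),
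\]
with the remaining mass at $0$. From \eqref{eq:rest} and $X>Y$ we get $0<P(0)\le Q(0)\le K_0P(0)$. By \eqref{eq:XY}, $0<Q(j)\le P(j)$ for $j\ge1$, and $P(j)\le\ell(s_j)Q(j)$ for $1\le j<J$. So $P,Q$ have full support and $Q\le K_0P$ everywhere.

It remains to bound the probability of \eqref{eq:ell}. It never holds at transcript $0$, or when $s\ge1-\alpha$. If $s\le s_0$, then
\[
\Pr[\Delta>\alpha]\le\theta\beta\big(sX(s_0)+(1-s)Y(s_0)\big)\le\beta,
\]
by $X>Y$ and \eqref{eq:XY}. If $s_{j-1}\le s<s_j$, then \eqref{eq:ell} also fails at $1,\dots,j-1$, so
\[
\Pr[\Delta>\alpha]\le\theta\beta\big(sX(s_{j-1})+(1-s)Y(s_{j-1})\big)\le\theta\beta\,\frac{s}{s_{j-1}}\le\beta .
\]
The algorithm is therefore $(\alpha,\beta)$-semantically private. For $S=\{1,\dots,J\}$, equation \eqref{eq:value} gives $P(S)-KQ(S)=\theta\,c(\eps,\alpha)\beta$. Refining the partition makes $\theta$ tend to $1$.
\end{proof}

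\section{Further Discussion}\label{sec:discussion}

\paragraph{Independent Records.}
The prior in Lemma~\ref{lem:construct} makes the records perfectly correlated, and the domain may be large. Neither feature is needed when $n$ is large.

\begin{proposition}
Fix $\eps>0$, $\tau<\alpha<1$ and $0<\eta<1$. For all sufficiently large $n$ and all $\delta\ge0$, there is an $(\eps,\delta)$-differentially private algorithm on $\{0,1,\perp\}^n$ such that, under the uniform prior on $\{0,1\}^n$,
\[
\Pr[\Delta>\alpha]\ge\min\{1,\ (1-\eta)\,C(\eps,\alpha)\,n\delta\}.
\]
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:cost} and~\ref{lem:gadget}, there are two gadgets of gap greater than $\alpha$ whose costs $(F,0)$ and $(0,G)$ satisfy $1/F+1/G\ge(1-\eta)C$. As $F\le1$, we may assume $\delta\le1/n$. Give them weights at most $n\delta/F$ and $n\delta/G$, with sum $\min\{1,n\delta(1/F+1/G)\}$. Give any remaining weight to $(\frac12,\frac12,1)$, and omit gadgets of weight zero. Build $\mu$ and $\mu_{i,z}$ as in Lemma~\ref{lem:construct}, with $M$ independent of $n$ and $\delta$.

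Fix a large integer $L$. Suppose the input has exactly one $\perp$, in position $i$, and its number $N$ of ones is not a multiple of $L$. Then sample from $\mu_{i,z}$ with $z=\lfloor N/L\rfloor\bmod M$. On all other inputs, sample from $\mu$. Two neighbors of the first kind have the same $i$ and consecutive values of $N$, hence the same $z$. So the algorithm is $(\eps,\delta)$-differentially private.

In Game $0$ the transcript has distribution $\mu$ and the posterior is the prior. Fix $t=(i,k,\sigma)$, and let $N$ count the ones outside position $i$. In Game $i$ the likelihood of $t$ is proportional to $r_kq_k/p_k$, $r_k(1-q_k)/(1-p_k)$ and $1$, respectively, on the three events
\[
S=\{L\nmid N,\ z\in I_{k,\sigma}\},\qquad\{L\nmid N,\ z\notin I_{k,\sigma}\},\qquad\{L\mid N\}.
\]
As $n\to\infty$, the binomial variable $N$ becomes uniform modulo $LM$. The three prior probabilities therefore tend to $(1-\frac1L)p_k$, $(1-\frac1L)(1-p_k)$ and $\frac1L$. Thus $\bar b_0[S|t]-\bar b_i[S|t]$ tends to $p_k-q_k+O(1/L)$, uniformly in $i$ and $\sigma$. For large $L$, this exceeds $\alpha$ for both chosen gadgets.
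\end{proof}

\paragraph{Multiplicative Comparison of Posteriors.}
The Conditioning Lemma of \cite{KS14} concludes that the conditional distributions are $(3\eps,\gamma)$-indistinguishable with high probability. Inequality \eqref{eq:key} gives a sharp statement of this form too.

\begin{proposition}
In the setting of Lemma~\ref{lem:cond}, let $0<\gamma<1$. Except with probability $(1+K(1-\gamma))\,\delta/\gamma$ over $t\sim P$, the distributions $P_t,Q_t$ are defined and $(2\eps,\gamma)$-indistinguishable. The coefficient of $\delta$ cannot be reduced, even if $2\eps$ is replaced by a larger number.
\end{proposition}

\begin{proof}
Suppose the conclusion fails at $t$ and $Q(t)>0$. Then some event has $p>K^2q+\gamma$ or $1-q>K^2(1-p)+\gamma$. Either way $p-q\ge\gamma$, so $q\le1-\gamma$. In the first case,
\[
W(p,q)=(p-K^2q)(1-q)+K^2q(p-q)\ge\gamma .
\]
The same bound holds in the second case, since $W(p,q)=W(1-q,1-p)$. By \eqref{eq:key}, $f(t)+K(1-\gamma)g(t)\ge\gamma$. This also holds if $Q(t)=0$. Markov's inequality gives the bound.

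For optimality, let $\gamma<\gamma'<1$ and $\kappa=(1-\gamma')/\gamma'$. Let $x$ take two values, and set
\[
P(\cdot,1)=(\delta,\kappa\delta),\quad Q(\cdot,1)=(0,\kappa\delta),\qquad
P(\cdot,2)=(0,K\kappa\delta),\quad Q(\cdot,2)=(\delta,\kappa\delta).
\]
Put the remaining mass on one common point with $t=3$. For small $\delta$, \eqref{eq:hockey} holds. At $t=1$ and $t=2$, one conditional distribution gives mass $\gamma'$ to a point that the other excludes. These two transcripts have total $P$-probability $(1+K(1-\gamma'))\delta/\gamma'$. Let $\gamma'\downarrow\gamma$.
\end{proof}

Taking $\gamma$ small shows that the term $2\delta/\hat\delta$ in \cite[Lemma 3.4]{KS14} needs an additional factor depending on $\eps$. The guarantee \eqref{eq:KS} is unaffected, since it follows from Theorem~\ref{thm:main}.

\paragraph{Remaining Cases.}
Both implications in Theorem~\ref{thm:main} hold for all $n$, $\delta$ and $\beta$. We do not claim that the forward bound is tight for $n\le2$. Nor have we determined the best $\delta$ in the converse when $\beta>2\alpha(1-\alpha)/(1+\alpha)^2$ or $\alpha>\tanh(\eps/4)$.

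\appendix
\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}

\noindent\emph{Proof of Part (1).}
Since $\tau<a<1$, we have $K-1<\rho<K$. When $p-q=a$,
\[
W(p,q)=a-(K^2-1)\,q(1-p).
\]
In terms of $s=1-q\in[a,1]$,
\[
\frac{W}{1-q}=\frac{K^2a}{s}+(K^2-1)s-(K^2-1)(1+a).
\]
This is convex in $s>0$, with stationary point $s=Ka/\rho>a$. That point is less than $1$ exactly when $a/(1-a)<K^2-1$. In that case the minimum is
\[
2K\rho-(K^2-1)-\rho^2=1-(K-\rho)^2,
\]
and the minimizer has $1-p=s-a=s(K-\rho)/K<1/K$. Otherwise the minimum is $a$, attained at $s=1$, where $1-p=1-a\le K^{-2}<1/K$.

Similarly, for $q\in(0,1-a]$,
\[
\frac Wq=\frac aq+(K^2-1)q-(K^2-1)(1-a).
\]
This is convex, with stationary point $q=\sqrt{a/(K^2-1)}>1/(K+1)$. That point is less than $1-a$ exactly when $a/(1-a)^2<K^2-1$. In that case the minimum is $(1+\rho)^2-K^2$, and the minimizer has
\[
p>\tau+\frac1{K+1}=\frac{K}{K+1}>1-\frac1K .
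\]
Otherwise the minimum is $a/(1-a)$, attained at $p=1$.

In every case the objective is continuous at its minimizer, and the minimizer has $p>1-1/K$. It can therefore be approached by pairs with $0<q<p<1$, $p-q=a$ and $p>1-1/K$ rational.

\medskip
\noindent\emph{Proof of Part (2).}
The functions $a/(1-a)$ and $a/(1-a)^2$ increase to infinity, and at $a=\tau$ both are at most $(K^2-1)/4$. So for each cost function, the first formula applies on an interval $(\tau,a^*)$ and the second on $[a^*,1)$. The first formula vanishes at $\tau$, where $\rho=K-1$. It agrees with the second at $a^*$, where the stationary point reaches the endpoint. All four formulas are increasing in $a$. This proves continuity, monotonicity and $u\le1$.

The second formula for $u$ is clearly at least $a-\tau$. So is the second formula for $v$, because
\[
K(1-a)\,\frac{a-\tau}{a}\le K(1-\tau)^2=1-\tau^2\le1 .
\]
Each first formula is an affine function of $a$ plus a positive multiple of $\sqrt a$, so it is concave. It is at least $a-\tau$ at both ends of $[\tau,a^*]$, and hence throughout that interval. \qed

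\end{document}
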